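\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\title{A short proof of the optimal allocation rules for platform trials with two experimental arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a platform trial, experimental arms that recruit at different times share one control group. For two experimental arms, Bofill Roig, Glimm, Mielke and Posch found the allocation that minimises the larger variance of the two period-adjusted effect estimators. Their derivation uses Lagrange multipliers and computer algebra, and selects roots by numerical examples. We prove their rules from the two-term Cauchy--Schwarz inequality and the intermediate value theorem. The setting is theirs: independent responses with a common variance, additive period effects, a fixed total sample size, and group sizes treated as real numbers. One bound for each analysis, with or without non-concurrent controls for the later arm, covers both fixed and free entry and exit times. If each arm recruits without the other for less than half of the trial, the bound also shows that the optimum is unique. With concurrent controls only, the allocation rates in the shared period are then the sides of a right triangle, with the control rate as hypotenuse. A modified relation characterises the optimum with non-concurrent controls, including the three-period design that was previously obtained by numerical optimisation.
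\end{abstract}

\section{Introduction}

A platform trial tests several treatments against one control and lets the treatments start and stop recruiting at different times. A control patient can therefore serve one comparison or several, depending on when the patient is enrolled, and the best allocation changes as the trial proceeds.

The responses may also drift over time. A common remedy is to adjust for period, a period being an interval in which the set of open arms stays the same. If the drift is additive and common to all arms, this adjustment also lets a late arm use the controls enrolled before its entry, known as non-concurrent controls, without bias \cite{LeeWason,Bofill2022}.

In this paper, we give a short proof of the optimal allocation rules of Bofill Roig et al.\ \cite{BGMP} for period-adjusted analyses of two experimental arms. The criterion is the larger of the two variances. Their main result is a solution in three cases, in which none, one or all of the period sizes are prescribed, first for concurrent controls and then with non-concurrent controls. We prove all six parts and recover their formulas, correcting one misprint. Equation numbers and comparisons refer to the arXiv version of \cite{BGMP}.

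Allocation to a shared control has a long history. Dunnett \cite{Dunnett} discussed the rule that gives the control $\sqrt{k}$ times as many patients as each of $k$ simultaneous treatments. Bennett and Mander \cite{Bennett} optimised the allocation when an arm is added, for an analysis that pools the periods. Rosa and Harman \cite{Rosa} minimised the largest variance in dose-escalation studies, where treatments become available cohort by cohort. The only derivation we know for the present problem is that of \cite{BGMP}. There, stationarity equations are solved in Mathematica, and the relevant roots are chosen by numerical examples. That both arms should finish together is supported separately, by a plot and an informal exchange argument. The three-period problem with non-concurrent controls is solved numerically.

Here, we bound a weighted sum of the two reciprocal variances, with weights chosen so that every patient in the shared period contributes the same amount to the bound. A design that attains the bound with equal variances is globally optimal. The equality condition gives uniqueness, and the dependence of the bound on the period sizes gives the best entry and exit times. No derivatives are taken and no stationary points have to be compared.

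The ingredients have precedents. Certifying a design by a linear bound is the idea behind the equivalence theorems of optimal design \cite{Elfving,KW}; see \cite{Wani} for a recent use of least favourable weights in multi-arm trials. In the single-period problem of selecting the best of several normal means with equal variances, the squared allocation to the best arm is known to be the sum of the other squared allocations \cite{Chen,Glynn,GK}. Our relation for concurrent controls has the same form. Finally, our variance formula for non-concurrent controls is an instance of the known correspondence between block designs and electrical networks \cite{Bailey}. The proofs do not rely on any of these results.

Section~\ref{sec:design} sets up the problem and the basic inequality. Section~\ref{sec:cc} treats concurrent controls and Section~\ref{sec:ncc} adds non-concurrent controls. An example and a discussion follow. Section~\ref{sec:supp} converts one of our solutions into the radicals printed in \cite{BGMP}.

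\section{Trial design and optimality criterion}\label{sec:design}

The trial has a control arm $0$, experimental arms $1$ and $2$, and $N$ patients. Arms $0,1$ recruit in period 1, all arms in period 2, and arms $0,2$ in period 3. Period $s$ contains a fraction $r_s$ of the patients, and a fraction $p_{i,s}$ of these go to arm $i$. As in \cite{BGMP}, the fractions are real numbers. They may be zero, and we disregard the allocation rates of an empty period. For period 2 we abbreviate
\[
p_i=p_{i,2},\qquad n_i=r_2p_i,\qquad\text{so that}\quad n_0+n_1+n_2=r_2 .
\]
Ratios are listed with the control first. Responses are independent, with variance $\sigma^2$ and with mean $\mu_s+\theta_i$ in period $s$ and arm $i$, where $\theta_0=0$.

The \emph{information} of an estimator is $\sigma^2/N$ divided by its variance; it is zero if the effect cannot be estimated. Put $h(u,v)=uv/(u+v)$ for $u,v\ge0$, with $h(0,0)=0$. A difference between the means of $Nu$ and $Nv$ patients has information $h(u,v)$. The stratified estimator $\widehat\theta_i$ averages the within-period differences between arm $i$ and control with inverse-variance weights, so their informations add. Hence $\widehat\theta_1$ and $\widehat\theta_2$ have informations
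\begin{equation}\label{eq:J}
J_1=A+h(n_0,n_1),\qquad J_2=B+h(n_0,n_2),
\end{equation}
where $A=r_1h(p_{0,1},p_{1,1})$ and $B=r_3h(p_{0,3},p_{2,3})$. A design is \emph{optimal} if it maximises $\min(J_1,J_2)$.

We use the Cauchy--Schwarz inequality in the following form. For real $\alpha,\beta$,
\begin{equation}\label{eq:CS}
(\alpha+\beta)^2h(u,v)\le\alpha^2u+\beta^2v,\qquad\text{with equality if and only if }\alpha u=\beta v .
\end{equation}
Indeed, the two sides differ by $(\alpha u-\beta v)^2/(u+v)$ when $u+v>0$. In particular $h(u,v)\le(u+v)/4$. Thus $A\le r_1/4$ and $B\le r_3/4$, with equality exactly for $1:1$ allocation in the period concerned.

Optimality will follow from one observation.
\begin{quote}
($*$) Suppose that $c_1J_1+c_2J_2\le C$ throughout a class of designs, where $c_1,c_2>0$, and that some design in the class attains equality with $J_1=J_2$. Then that design is optimal in the class, and every optimal design attains equality.
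\end{quote}
This holds because $(c_1+c_2)\min(J_1,J_2)\le c_1J_1+c_2J_2$.

\section{Optimal designs with concurrent controls}\label{sec:cc}

We follow the three cases of \cite{BGMP}. In Case 1 all period sizes are free, in Case 2 the size $r_1$ is given, and in Case 3 all of $r_1,r_2,r_3$ are given. The allocation rates are always free.

Let $x,y\ge0$ with $x^2+y^2=1$. By \eqref{eq:J} and \eqref{eq:CS},
\[
(1+x)^2(J_1-A)\le x^2n_0+n_1,\qquad (1+y)^2(J_2-B)\le y^2n_0+n_2 .
\]
The right-hand sides add up to $r_2$. Hence every design satisfies
\begin{equation}\label{eq:bound}
(1+x)^2J_1+(1+y)^2J_2\;\le\;\frac{(1+x)^2}{4}\,r_1+r_2+\frac{(1+y)^2}{4}\,r_3,
\end{equation}
with equality if and only if the three periods use the ratios $1:1$, $\;1:x:y$ and $1:1$.

\subsection{Case 1: Free period sizes}

\emph{The unique optimal design has $r_2=1$ and allocation $\sqrt2:1:1$.}

Take $x=y=1/\sqrt2$. The coefficients of $r_1$ and $r_3$ in \eqref{eq:bound} are less than $1$, so the left-hand side is at most $1$. The stated design is the only one that attains this value, and it has $J_1=J_2$. Now apply ($*$).

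\subsection{Case 2: Given size of period 1}\label{sec:cc2}

\emph{If $r_1\ge1/2$, it is optimal to allocate $1:1$ in period 1 and to divide the patients of each later period equally between arm 2 and control, for any $r_2$. If $r_1<1/2$, the unique optimal design is the design of Case 3(iii) with $r_3=0$.}

Every design has $J_2\le r_3/4+(n_0+n_2)/4\le(1-r_1)/4$. For $r_1\ge1/2$, the stated designs attain this value and have $J_1=r_1/4\ge J_2$, so they are optimal.

For $r_1<1/2$, take the $x,y\in(0,1)$ constructed in Case 3(iii) below for the period sizes $(r_1,1-r_1,0)$. Since $(1+y)^2/4<1$, the right-hand side of \eqref{eq:bound} is largest, for given $r_1$, exactly when $r_3=0$. The design of Case 3(iii) is the only one that attains this largest value, and it has $J_1=J_2$. Again ($*$) applies.

\subsection{Case 3: Given sizes of all periods}\label{sec:cc3}

\emph{It is optimal to allocate $1:1$ in periods 1 and 3, and as follows in period 2.}
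\begin{itemize}
\item[(i)] \emph{If $r_1\ge1/2$, take $(p_0,p_1,p_2)=(1/2,0,1/2)$.}
\item[(ii)] \emph{If $r_3\ge1/2$, take $(p_0,p_1,p_2)=(1/2,1/2,0)$.}
\item[(iii)] \emph{If $r_1,r_3<1/2$, take the unique positive probability vector with}
\begin{equation}\label{eq:pyth}
p_0^2=p_1^2+p_2^2,\qquad 8r_2\,p_0^2\,(p_2-p_1)=r_1-r_3 .
\end{equation}
\emph{In this situation the optimal design is unique and its two variances are equal.}
\end{itemize}

Part (i) was shown in Section~\ref{sec:cc2}, and (ii) follows by symmetry. For (iii), use the ratios $1:1$, $\;1:x:y$ and $1:1$, and move $(x,y)$ along the quarter circle from $(1,0)$ to $(0,1)$. The difference $J_1-J_2$ moves continuously from $(1-2r_3)/4>0$ to $(2r_1-1)/4<0$, so it vanishes for some $x,y\in(0,1)$. By \eqref{eq:bound} and ($*$), any such point gives the one and only optimal design.

It remains to write the two conditions in terms of the rates. The circle is $p_0^2=p_1^2+p_2^2$. As $p_0=1-p_1-p_2$, this is equivalent to $2(1-p_1)(1-p_2)=1$. On the circle, therefore,
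\[
h(p_0,p_2)-h(p_0,p_1)=\frac{p_0^2(p_2-p_1)}{(1-p_1)(1-p_2)}=2p_0^2(p_2-p_1),
\]
and $J_1=J_2$ becomes the second equation of \eqref{eq:pyth}. This completes the proof for concurrent controls.

\medskip
To compare with \cite{BGMP}, parametrise the open arc by $q=p_2\in(0,1/2)$. Then $p_1=1-1/(2-2q)$, and since $1-2r_1=r_2-(r_1-r_3)$, the equations \eqref{eq:pyth} read
\begin{align*}
p_0&=\frac1{2(1-q)}-q,\\
\frac{1-2r_1}{r_2}&=1+\frac{(1-2q+2q^2)^2(1-4q+2q^2)}{(1-q)^3}
=\frac{(2q-1)(4q^5-14q^4+19q^3-15q^2+7q-2)}{(1-q)^3}.
\end{align*}
These are equations (8) and (9) of \cite{BGMP}. We have thus shown that the second has exactly one root in $(0,1/2)$, and that the optimum depends only on $r_2/(1-2r_1)$.

The other features of situation (iii) can be read off the circle. The control is the largest group in period 2. Its rate $p_0=1/(1+x+y)$ is at least $1/(1+\sqrt2)$, with equality only for the allocation $\sqrt2:1:1$. By \eqref{eq:pyth}, that allocation is optimal if and only if $r_1=r_3$.

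\section{Optimal designs with non-concurrent controls}\label{sec:ncc}

As in \cite{BGMP}, we now estimate $\theta_2$ by least squares from all the data, while arm 1 keeps its stratified estimator. The criterion becomes $\min(J_1,\widetilde J_2)$, and we use ($*$) with $\widetilde J_2$ in place of $J_2$. The new information is
\begin{equation}\label{eq:Jt}
\widetilde J_2=B+h(n_0+g,\,n_2),\qquad g=h(A,n_1)\le n_1 .
\end{equation}
In other words, the first period acts as $Ng$ extra controls for arm 2.

To see this, recall that a least squares coefficient has variance $\sigma^2/R$, where $R$ is the residual sum of squares of its regressor on the other regressors. Regressing the indicator of arm 2 on the indicators of the periods and of arm 1 shows that $\widetilde J_2$ is the minimum over $m_1,m_2,m_3,\gamma$ of
\begin{multline*}
r_1\bigl[p_{0,1}m_1^2+p_{1,1}(m_1+\gamma)^2\bigr]+n_1(m_2+\gamma)^2\\
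+n_0m_2^2+n_2(1-m_2)^2+r_3\bigl[p_{0,3}m_3^2+p_{2,3}(1-m_3)^2\bigr].
\end{multline*}
For fixed $\alpha+\beta$, the left-hand side of \eqref{eq:CS} is the minimum of its right-hand side. Minimising over $m_1$ therefore turns the first term into $A\gamma^2$, and minimising over $\gamma$ turns the first line into $gm_2^2$. Minimising over $m_2$ and $m_3$ gives \eqref{eq:Jt}.

The bound needs one more application of \eqref{eq:CS}, this time to $g$. Let $x,y\in(0,1)$ and $z\in[0,1)$ satisfy
\begin{equation}\label{eq:xyz}
y^2(1-x^2z^2)=1-x^2 .
\end{equation}
Put $\lambda=1-y^2z^2>0$, so that $\lambda x^2+y^2=1$. We have
\begin{align*}
(1+x)^2(J_1-A)&\le x^2n_0+n_1,\\
(1+y)^2(\widetilde J_2-B)&\le y^2(n_0+g)+n_2\le y^2\bigl(n_0+(1-z)^2A+z^2n_1\bigr)+n_2 .
\end{align*}
In $\lambda$ times the first line plus the second, each $n_i$ has coefficient $1$. Hence every design satisfies
\begin{equation}\label{eq:bound2}
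\lambda(1+x)^2J_1+(1+y)^2\widetilde J_2\;\le\;\frac{\lambda(1+x)^2+y^2(1-z)^2}{4}\,r_1+r_2+\frac{(1+y)^2}{4}\,r_3 .
\end{equation}
Equality holds if and only if periods 1 and 3 use $1:1$ and
\begin{equation}\label{eq:equality}
n_1=xn_0,\qquad n_2=y(n_0+g),\qquad (1-z)A=zn_1 .
\end{equation}
The last condition gives $g=zn_1$, so equality forces the ratio $1:x:y(1+xz)$ in period 2. For given period sizes and given $x,y,z$, at most one design attains equality.

Call a design \emph{tight} if it uses $1:1$ in periods 1 and 3 and satisfies
\begin{equation}\label{eq:pyth2}
n_0>n_1>0,\qquad n_2^2=(n_0^2-n_1^2)\,\frac{n_0+g}{n_0-g}.
\end{equation}
For a tight design, define $x,y,z$ by \eqref{eq:equality}. Then $0<x<1$, $0\le z<1$ and $xz=g/n_0$. So \eqref{eq:pyth2} gives \eqref{eq:xyz}, and with it $0<y<1$. Thus a tight design attains equality in \eqref{eq:bound2} for its own $x,y,z$.

\subsection{Case 1: Free period sizes}

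\emph{The unique optimal design again has $r_2=1$ and allocation $\sqrt2:1:1$.}

Take $x=y=1/\sqrt2$ and $z=0$. The coefficient of $r_1$ in \eqref{eq:bound2} is $(2+\sqrt2)/4<1$, and that of $r_3$ is smaller still. The left-hand side is therefore at most $1$. Only the stated design attains this value, and it has $J_1=\widetilde J_2$, so ($*$) applies.

\subsection{Case 2: Given size of period 1}\label{sec:ncc2}

\emph{If $r_1\ge1/2$, the designs of Section~\ref{sec:cc2} remain optimal. If $r_1<1/2$, the optimal design is unique. It has $r_3=0$, equal variances, allocation $1:1$ in period 1, and}
\begin{equation}\label{eq:two}
p_0:p_1:p_2=1:x:(1-x)(1+2x),\qquad\text{\emph{where}}\quad\frac{1-2x^2}{(1+x-x^2)^2}=\frac{r_1}{1-r_1}.
\end{equation}
\emph{The last equation has exactly one root $x$ in $(0,1)$.}

Since $g\le n_1$, we still have $\widetilde J_2\le r_3/4+(n_0+g+n_2)/4\le(1-r_1)/4$. Also $\widetilde J_2=J_2$ when $n_1=0$. This settles $r_1\ge1/2$.

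For $r_1<1/2$, Case 3 below provides a tight design with $J_1=\widetilde J_2$ for the period sizes $(r_1,1-r_1,0)$. Use its $x,y,z$ in \eqref{eq:bound2}. Since $y<1$, the right-hand side is largest exactly when $r_3=0$. By ($*$), this design is the unique optimum.

To compute it, put $S=An_0+An_1+n_0n_1$, so that $n_0+g=S/(A+n_1)$. As $B=0$,
\[
\frac1{J_1}=\frac{n_0+n_1}{S},\qquad \frac1{\widetilde J_2}=\frac{A+n_1}{S}+\frac1{n_2}.
\]
These agree if and only if $S=n_2(n_0-A)$, that is, if and only if
\begin{equation}\label{eq:equalvar}
Ar_2=n_0(n_2-n_1).
\end{equation}
Write $n_0:n_1:n_2=1:x:w$. Under \eqref{eq:equalvar} we have $r_2S=n_0n_2(n_0+2n_1)$, and so
\[
\frac{n_0+g}{n_0-g}=\frac{S}{S-2An_1}=\frac{w(1+2x)}{w+2x^2}.
\]
The equation in \eqref{eq:pyth2} becomes $w(w+2x^2)=(1-x^2)(1+2x)$, whose only positive root is $w=(1-x)(1+2x)$. With this $w$ and $A=r_1/4$, equation \eqref{eq:equalvar} is the equation for $x$ in \eqref{eq:two}. Conversely, every root $x\in(0,1)$ gives a tight design with equal variances, and hence the optimum. So there is only one such root.

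In particular, for $r_1<1/2$, arm 2 receives more patients than the control in period 2 exactly when $x<1/2$. On $[0,1/2]$ the function of $x$ in \eqref{eq:two} decreases from $1$ to $8/25$, so this happens exactly when $r_1>8/33$.

\subsection{Case 3: Given sizes of all periods}\label{sec:ncc3}

\emph{If $r_1\ge1/2$ or $r_3\ge1/2$, the designs (i) and (ii) of Section~\ref{sec:cc3}, respectively, remain optimal. If $r_1,r_3<1/2$, there is exactly one tight design with $J_1=\widetilde J_2$, and it is the unique optimal design.}

The designs (i) and (ii) have $\widetilde J_2=J_2$, because $n_1=0$ or $n_2=0$. Their optimality follows as before from $\widetilde J_2\le(1-r_1)/4$ and $J_1\le(1-r_3)/4$.

Let $r_1,r_3<1/2$. By \eqref{eq:bound2} and ($*$), any tight design with $J_1=\widetilde J_2$ is the unique optimum, so we need only show that one exists. Allocate $1:1$ in periods 1 and 3. For $n_0\ge n_1\ge0$, define
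\[
n_2=\Bigl[(n_0+n_1)(n_0+g)\Bigl(1-\frac{n_1-g}{n_0-g}\Bigr)\Bigr]^{1/2},\qquad g=h(r_1/4,n_1),
\]
with $n_2=0$ at the origin. This is the equation in \eqref{eq:pyth2}. The function is continuous, because $g<n_0$ away from the origin and $0\le n_2\le n_0+n_1$. It vanishes at $n_0=n_1$, and each factor is nondecreasing in $n_0$.

For each $n_1\in[0,r_2/2]$, there is therefore exactly one $n_0\ge n_1$ with $n_0+n_1+n_2=r_2$. This $n_0$ is a continuous function of $n_1$, since its graph is compact. We obtain a path of designs from $(p_0,p_1,p_2)=(1/2,0,1/2)$ to $(1/2,1/2,0)$ whose interior points are tight. Along the path, $J_1-\widetilde J_2$ moves from $(2r_1-1)/4<0$ to $(1-2r_3)/4>0$. It vanishes at an interior point, which completes the proof.

\section{Example}

The case study in \cite{BGMP} is a hypercholesterolemia trial with $N=92$, analysed with concurrent controls. The first equation of \eqref{eq:pyth} gives $(p_2-p_1)^2=p_0^2+2p_0-1$. The control rate therefore solves
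\[
64\,p_0^4\,(p_0^2+2p_0-1)=\Bigl(\frac{r_1-r_3}{r_2}\Bigr)^2,
\]
whose left-hand side increases from $0$ to $1$ on $[\sqrt2-1,1/2]$. Table~\ref{tab:ex} lists the solutions. After rounding, they give the group sizes reported in \cite{BGMP}.

\begin{table}[h]
\centering
\caption{Optimal allocation in the shared period, in the order control, arm 1, arm 2.}\label{tab:ex}
\medskip
\begin{tabular}{ccc}
\toprule
Patients per period & $(p_0,p_1,p_2)$ & Rounded group sizes\\
\midrule
$(0,92,0)$ & $(0.414,\,0.293,\,0.293)$ & $(38,27,27)$\\
$(23,69,0)$ & $(0.432,\,0.172,\,0.396)$ & $(30,12,27)$\\
$(31,30,31)$ & $(0.414,\,0.293,\,0.293)$ & $(12,9,9)$\\
$(31,41,20)$ & $(0.426,\,0.195,\,0.379)$ & $(17,8,16)$\\
\bottomrule
\end{tabular}
\end{table}

With non-concurrent controls, $x=1/2$ in \eqref{eq:two} gives an example in integers. If arm 2 enters after 8 of 33 patients, the optimal group sizes are $(4,4)$ and then $(10,5,10)$, and both variances equal $3\sigma^2/16$. For three periods of sizes $(0.4,0.4,0.2)$, the supplement of \cite{BGMP} reports the numerical optimum $p_1=0.153829$, $p_2=0.457912$. At this point both sides of the equation in \eqref{eq:pyth2}, divided by $r_2^2$, equal $0.20968$ to five decimals.

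\section{Discussion}

We obtained the allocation rules of \cite{BGMP} from the bounds \eqref{eq:bound} and \eqref{eq:bound2}. These bounds also explain why the arms should finish together when arm 2 enters in the first half of the trial. A patient in the shared period has weight $1$, whereas a patient recruited after arm 1 has closed has the smaller weight $(1+y)^2/4$. Non-concurrent controls leave this argument intact. They replace the relation $n_2^2=n_0^2-n_1^2$ by \eqref{eq:pyth2}.

The results concern real-valued group sizes and a common variance, and we do not claim that rounding gives the best integer design. We have not revisited the simulations of \cite{BGMP} or its graphical comparisons between the two analyses. Trials with more than two experimental arms are not treated here.

\section{Supplementary material: the two-period solution in radicals}\label{sec:supp}

Section 4.2 of \cite{BGMP} expresses the design \eqref{eq:two} in radicals. We derive that expression by the classical solution of the quartic. This calculation plays no part in the proof of optimality.

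Let $r=r_1\in(0,1/2)$, $\rho=r/(1-r)$, $D=1+x-x^2$ and $v=2(1-p_2)$. By \eqref{eq:two}, we have $1-2p_1=(1-x^2)/D$, $\;v-1=x^2/D>0$ and $\rho=(1-2x^2)/D^2$. Hence
\begin{equation}\label{eq:ids}
(1-2p_1)^2=(v-1)^2+\rho,\qquad (1-2p_1)(v+1)=1+\rho .
\end{equation}
Eliminating $p_1$ gives
\begin{equation}\label{eq:quartic}
v^4+(\rho-2)v^2+2\rho v-\rho(1+\rho)=0 .
\end{equation}

Put $F=4-24r+9r^2$ and $G=8+36r-108r^2+27r^3$. The polynomial $G$ is concave on $[0,1/2]$ and positive at both ends, so $G>0$. Moreover,
\[
G^2-F^3=108r\bigl[(4-9r)^2+27r^2(1-r)\bigr]>0 .
\]
The constants of \cite{BGMP} are
\[
a=\bigl(G+\sqrt{G^2-F^3}\bigr)^{1/3}>0,\qquad b=a^2+(6r-4)a+F .
\]
Since $a^3+F^3/a^3=2G$, the number $t=a+F/a$ satisfies $t^3-3Ft=2G$. Let $m=-b/(3a)$. Substituting $t=4-6r-3m$ gives
\[
m\bigl[(m+3r-2)^2+4r\bigr]=4r^2(1-r).
\]
So $m>0$, and $\kappa=\sqrt{m/(1-r)}$ satisfies
\[
\kappa^2\bigl[(\kappa^2+\rho-2)^2+4\rho(1+\rho)\bigr]=4\rho^2 .
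\]
It follows that $\kappa<1$, and that the numbers $c_\pm=(\kappa^2+\rho-2)/2\pm\rho/\kappa$ have product $-\rho(1+\rho)$. Thus $c_-<0<c_+$, and \eqref{eq:quartic} factors as
\[
(v^2+\kappa v+c_-)(v^2-\kappa v+c_+)=0 .
\]
The second factor is positive because $v>1>\kappa$. Hence $v$ is the positive root of the first, and
\begin{align*}
p_2&=1+\tfrac14\Bigl(\kappa-\sqrt{4-2\rho-\kappa^2+4\rho/\kappa}\Bigr)\\
&=1+\frac{\sqrt{-b}-\sqrt{4+8a+a^2-12(2+a)r+9r^2+12r\sqrt{3a^3(1-r)/(-b)}}}{4\sqrt{3a(1-r)}} .
\end{align*}
This is the formula of \cite{BGMP}. Finally, $1-2p_1>0$, so \eqref{eq:ids} gives
\[
p_1=\tfrac12\Bigl(1-\sqrt{(1-2p_2)^2+\rho}\Bigr),
\]
in agreement with their Mathematica notebook. The formula for $p_1$ in their main text has $p_2/(1-r_1)$ where $p_2(1-r_1)$ is needed.

\end{document}
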